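# The Boundedness Hypothesis for Dynamic Alternating Directions and Backtracking Gradient Methods Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems based on the Kurdyka–Łojasiewicz property commonly assume bounded iterates. We determine how hard this hypothesis is to check for the dynamic alternating direction method of Cohen, Hallak and Teboulle, and for the backtracking proximal gradient method that it contains. Data are semialgebraic over the rationals, arithmetic is exact, and the backtracking parameters are rational, with the initial proximal parameter larger than the descent margin. For each such choice of parameters, there is one polynomial, with a nonempty compact set of minimizers, for which boundedness from a rational starting point is undecidable. This remains true under the promise that all points in a given ball around the start have the same fate. On the positive side, we give a monitor that reaches the correct verdict on every run after a number of revisions bounded in terms of the instance and parameters. The decision problems that boundedness can encode on a fixed instance are exactly the finite Boolean combinations of recursively enumerable sets. Finally, the instances on which the proximal gradient method is bounded from every feasible start are not recursively enumerable.

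**Keywords** Lagrangian-based methods · Backtracking · Bounded iterates · Kurdyka–Łojasiewicz property · Undecidability

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05 · 03D35

## 1 Introduction

A large part of nonconvex optimization theory rests on statements of one form: if the data are semialgebraic and the iterates are bounded, then the iterates converge to a critical point. The underlying Kurdyka–Łojasiewicz (KL) methodology [2,6] covers many descent schemes, as well as Lagrangian methods with nonlinear constraints [7,9,11].

The work of Cohen, Hallak and Teboulle [9] isolates the role of boundedness particularly clearly. Their dynamic alternating direction method (DAM) uses backtracking in place of global Lipschitz constants for its first block. Its proximal gradient specialization therefore applies to every polynomial. Backtracking enforces descent, and bounded iterates keep the proximal parameters bounded. Boundedness is the only hypothesis left to verify.

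Known approaches derive it from coercivity [21], relate it to boundedness of continuous trajectories [15], or replace it by the existence of an accumulation point [14]. One would like a verifiable condition that loses nothing. This is a reasonable hope, since first-order properties of semialgebraic data are decidable. Coercivity and attainment of the minimum are examples, although they are NP-hard to test [1].

We show that no such condition exists, and identify what can be done instead. For rational semialgebraic data, exact arithmetic and the parameters in (3.1), we prove the following.

- Boundedness of a run is undecidable for a fixed polynomial without constraints. Its fate is unchanged by perturbing the start within a small, computable radius (Theorem 5.1).
- A test on the merit values of DAM gives the correct verdict after a bounded number of revisions (Theorem 4.1 and Corollary 4.1). A matching construction characterizes the decision problems that arise (Theorem 6.1).
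- No recursively enumerable collection of sufficient conditions covers all instances on which the proximal gradient method is bounded from every feasible start (Theorem 6.2).

Simulation of machines is classical for piecewise affine maps [4,16,18] and polynomial differential equations [13]. Those constructions impose no descent property. Here a single polynomial must be bounded below, generate the iteration through its gradient, and pass a sufficient decrease test throughout an infinite computation. Hardness results for gradient methods include PSPACE-hardness for online gradient descent [8] and complexity results for objectives given by circuits [12,22]. To our knowledge, undecidability of the boundedness hypothesis has not been established before.

Two standard devices enter our constructions. Counters are encoded by powers, in the spirit of [16,18]. A map is recovered by differentiating a pairing, as in the cotangent lifts used in [20]. The estimate in Sect. 4 is a quantitative form of the capture argument of [2].

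Sections 2 and 3 describe the setting and the algorithm. Section 4 develops the monitor, Sect. 5 treats polynomials, and Sect. 6 treats semialgebraic data. One technical proof is deferred to the appendix.

**Notation.** Norms are Euclidean and $\partial$ is the limiting subdifferential. We write $a\asymp b$ when $a/b$ lies between two positive constants. Recursively enumerable is abbreviated r.e.

## 2 Problem Formulation and Mathematical Preliminaries

The model of [9] is

$$\min_{u,v}\{f(u)+g(u)+h(v):F(u)=Gv\}.\tag{M}$$

Here $f$ is proper, lower semicontinuous and bounded below. The derivatives of $g$ and $F$ are locally Lipschitz, $\nabla h$ is $L_h$-Lipschitz with $L_h>0$, and $G$ has full row rank.

By an *instance* we mean such a problem with $G$ and $L_h$ rational, and with the graphs of $f,g,h,F$ given by Boolean combinations of polynomial inequalities with rational coefficients.

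We use three basic facts from real algebraic geometry [3]. Quantifiers can be eliminated effectively, real algebraic numbers admit exact computation and comparison, and univariate semialgebraic functions grow at most polynomially. We also need the following result.

**Proposition 2.1** *Let $\Gamma$ be proper, lower semicontinuous and semialgebraic. Then $\Gamma$ has finitely many critical values. For every $c\in\mathbb R$ and every sufficiently large integer $p$,*

$$\operatorname{dist}(0,\partial\Gamma(z))\ge(\Gamma(z)-c)^{1-1/p}\quad\text{whenever}\quad 0<\Gamma(z)-c\le(2+\|z\|)^{-p}.\tag{2.1}$$

This is the semialgebraic case of the Sard theorem and the nonsmooth KL inequality in [5]. The latter holds on a region $0<|\Gamma(z)-c|\le\chi(\|z\|)$, with $\chi$ positive, continuous and semialgebraic. Power bounds for $\chi$ and the desingularizing function give (2.1).

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. At each step, it reads its state and which counters are zero. It then changes its state and adds $-1$, $0$ or $1$ to each counter, never decrementing zero. On input $m$, it starts in a nonhalting state with counters $(m,0,\dots,0)$.

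**Proposition 2.2**

(i) *Every r.e. set $S\subseteq\mathbb N$ is the set of inputs on which some counter machine halts* [17].

(ii) *The integer polynomials having no zero with coordinates in $\mathbb N$ do not form an r.e. set* [10].

## 3 The Dynamic Alternating Direction Method

Write $\omega=(u,v,y)$ and

$$\varphi(\omega)=g(u)+\langle y,F(u)-Gv\rangle+\frac\rho2\|F(u)-Gv\|^2.$$

Throughout, $\sigma_0,\nu,\mu,\eta$ are rational and

$$\sigma_0>\nu>0,\quad \mu>1,\quad \eta>2+\sqrt5,\quad \rho=\frac{4\eta L_h}{\lambda_{\min}(GG^T)},\quad \theta=\frac{(\eta-1)L_h}2.\tag{3.1}$$

**Algorithm 1** (DAM with backtracking [9]). Given $\omega^0$, repeat for $k=0,1,\dots$

1. Choose $\sigma\in[\sigma_0,\sigma_k]$.
2. Compute a trial point $u$ minimizing $f(\cdot)+\langle\nabla_u\varphi(\omega^k),\cdot\rangle+\frac\sigma2\|\cdot-u^k\|^2$. If
$$\varphi(u,v^k,y^k)-\varphi(\omega^k)-\langle\nabla_u\varphi(\omega^k),u-u^k\rangle\le\frac{\sigma-\nu}2\|u-u^k\|^2,\tag{3.2}$$
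set $u^{k+1}=u$ and $\sigma_{k+1}=\sigma$. Otherwise replace $\sigma$ by $\mu\sigma$ and repeat this step.
3. Let $v^{k+1}$ minimize $\varphi(u^{k+1},\cdot,y^k)+\langle\nabla h(v^k),\cdot\rangle+\frac\theta2\|\cdot-v^k\|^2$.
4. Set $y^{k+1}=y^k+\rho(F(u^{k+1})-Gv^{k+1})$.

Step 2 terminates by [9, Lemma 5.1]. A sequence $\{\omega^k\}$ generated in this way is called a *run*.

**Remark 3.1** (Implementations) An implementation is *computable* if, on algebraic input, an algorithm makes the choices in Steps 1 and 2 and returns algebraic values. For example, take $\sigma=\sigma_k$ and the lexicographically first minimizer. Our lower bounds hold however these choices are made.

**Remark 3.2** (The proximal gradient case) Take $F=0$, $h=0$, $G=1$ and $v^0=y^0=0$. Algorithm 1 becomes the backtracking proximal gradient method for $f+g$, whose values are nonincreasing. All our lower bounds use this case.

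Write $g=\sigma_0P$ and $\alpha=\sigma_0/\sigma$. When the trial point is $u^k-\alpha\nabla P(u^k)$, test (3.2) reads

$$P(u^k-\alpha\nabla P(u^k))\le P(u^k)-\frac\alpha2\Big(1+\frac{\alpha\nu}{\sigma_0}\Big)\|\nabla P(u^k)\|^2.\tag{3.3}$$

This is an Armijo test with a constant smaller than one. Until the first rejection, every iteration starts with $\alpha=1$. The trial following that rejection has $\alpha=1/\mu$.

## 4 A Boundedness Criterion for DAM

### 4.1 Preliminaries

Fix an instance and consider the merit function

$$\mathcal E(u,v,y,w)=f(u)+h(v)+\varphi(u,v,y)+\frac\theta2\|v-w\|^2.$$

For $k\ge1$, put $z^k=(\omega^k,v^{k-1})$, $\mathcal E_k=\mathcal E(z^k)$ and $d_k=\|z^{k+1}-z^k\|$. Lemma 4.7 of [9] and the proof of its Lemma 4.8 give explicit constants $c_1,c_2>0$ such that, on every run,

$$\mathcal E_{k+1}\le\mathcal E_k-c_1d_k^2,\tag{4.1}$$

$$\operatorname{dist}(0,\partial\mathcal E(z^{k+1}))\le\|\nabla_u\varphi(\omega^{k+1})-\nabla_u\varphi(\omega^k)\|+(\sigma_{k+1}+c_2)d_k.\tag{4.2}$$

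If both the run and $\{\sigma_k\}$ are bounded, then $z^k$ converges to a critical point $z^*$ of $\mathcal E$, and $\mathcal E_k\to\mathcal E(z^*)$. See [9, Theorem 4.1 and Lemmas 4.7–4.9].

**Lemma 4.1** (Polynomial growth) *There is an integer $M\ge1$ with the following property. If $R\ge2$, $\|z^k\|\le R$ and $\mathcal E_k\le R$, then $\sigma_{k+1}\le\max\{\sigma_k,R^M\}$. If also $\|z^{k+1}\|\le R$, then*

$$\operatorname{dist}(0,\partial\mathcal E(z^{k+1}))\le(\sigma_{k+1}+R^M)d_k.$$

*Proof* The maximum modulus of a continuous semialgebraic function on the ball of radius $R$ is finite, nondecreasing and semialgebraic in $R$. It is therefore bounded by a power of $R$. The same holds for the Lipschitz constant of $\nabla\varphi$ on that ball. With (4.2), this proves the second assertion.

It also bounds $\|\nabla_u\varphi(\omega^k)\|$ and $f(u^k)-\inf f$ by powers of $R$. Comparing a trial point $u$ with $u^k$ in Step 2 gives

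$$\frac{\sigma_0}2\|u-u^k\|^2\le f(u^k)-\inf f+\|\nabla_u\varphi(\omega^k)\|\,\|u-u^k\|.$$

Thus all points $(u,v^k,y^k)$ tested, together with $\omega^k$, lie in a ball of polynomially bounded radius. Let $L$ be the Lipschitz constant of $\nabla\varphi$ there. Every $\sigma\ge L+\nu$ passes (3.2). Hence $\sigma_{k+1}\le\max\{\sigma_k,\mu(L+\nu)\}$. □

In particular, every bounded run has bounded proximal parameters and converges.

### 4.2 The Criterion and the Monitor

Let $\mathcal V$ be the finite set of critical values of $\mathcal E$, and put

$$R_k=2+\|z^k\|+\sigma_k+|\mathcal E_k|.$$

**Theorem 4.1** (Boundedness criterion) *From the instance and parameters one can compute $\mathcal V$ and an integer $N$ such that a run is bounded if and only if some $c\in\mathcal V$ satisfies both of the following:*

(a) *$\mathcal E_k\ge c$ for every $k\ge1$;*

(b) *$\mathcal E_j-c\le R_j^{-N}$ for some $j\ge1$.*

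*In that case $\sum_{k\ge j}d_k\le1$.*

*Proof* On a bounded run, $R_k$ is bounded and $\mathcal E_k$ decreases to a critical value. So (a) and (b) hold for any $N$.

Conversely, choose $p\ge2$ such that (2.1) holds for $\mathcal E$ and every $c\in\mathcal V$. Choose $N\ge2p$ such that

$$2c_1^{-1/2}R^{-N/2}+\frac{2p}{c_1}R^{M-N/p}\le1\qquad(R\ge2).\tag{4.3}$$

Assume (a) and (b), and write $R=R_j$ and $r_k=\mathcal E_k-c$. We prove $\sum_{k=j}^Kd_k\le1$ by induction on $K\ge j$.

The induction hypothesis places $z^j,\dots,z^K$ within distance one of $z^j$. For $j<k\le K$, Lemma 4.1 then gives $\sigma_k\le R^M$ and

$$\operatorname{dist}(0,\partial\mathcal E(z^k))\le2R^Md_{k-1}.$$

Moreover, $r_k\le R^{-2p}\le(2+\|z^k\|)^{-p}$. If $r_k>0$, then (2.1), (4.1) and concavity yield

$$r_k^{1/p}-r_{k+1}^{1/p}\ge\frac{c_1d_k^2}{2pR^Md_{k-1}}.$$

Consequently,

$$2d_k\le d_{k-1}+\frac{2pR^M}{c_1}\big(r_k^{1/p}-r_{k+1}^{1/p}\big).$$

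This also holds when $r_k=0$, because then $d_k=r_{k+1}=0$. Summing, and using (4.1) and (4.3), we obtain

$$\sum_{k=j}^Kd_k\le2d_j+\frac{2pR^M}{c_1}r_j^{1/p}\le1.$$

Finally, quantifier elimination computes $\mathcal V$. For a given exponent, (2.1) and each power bound used in Lemma 4.1 are first-order sentences. Searching through the integers therefore finds $p$ and $M$, and then $N$. □

At iteration $k$, let the *monitor* answer "bounded" if some $c\in\mathcal V$ satisfies $c\le\mathcal E_k$ and has met (b) at an index $j\le k$. Otherwise it answers "unbounded".

**Corollary 4.1** *On every run, the monitor changes its answer at most $2|\mathcal V|$ times, and its final answer is correct. For a computable implementation, the rational starting points with bounded runs form a finite Boolean combination of r.e. sets.*

*Proof* Since $\mathcal E_k$ is nonincreasing, the indices at which a given $c$ supports the answer "bounded" form an interval. This gives the bound on the number of changes. One of these intervals is infinite exactly when the criterion of Theorem 4.1 holds. For a computable implementation, both (b) and the negation of (a) are r.e. conditions. □

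The definition of boundedness has the form "there is a radius such that all iterates lie within it". Corollary 4.1 removes this alternation of quantifiers. In the terminology of [19], boundedness is a trial and error predicate with a bounded number of trials. We show next that the trials cannot be dispensed with.

## 5 Undecidability for Polynomial Data

The construction has three parts. A valley leads to infinity and supplies the decrease required by (3.3). A machine runs alongside it, on a scale too small to affect that test. If the machine halts, it causes one rejection, and the shortened step lands in a compact sublevel set.

Fix an r.e. set $S$ and an input $m$. Put

$$j=j_*+m,\qquad \ell_k=j^{10}+k,\qquad \delta_k=\ell_k^{-\ell_k}.$$

The integer $j_*$ will be taken sufficiently large, independently of $m$. Implicit constants in this section do not depend on $m$, $k$ or $j_*$.

A *pseudo-orbit* of a map $T$ from $\bar\xi$ is a finite or infinite sequence satisfying

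$$\|\xi^0-\bar\xi\|\le\delta_0,\qquad \|\xi^{k+1}-T(\xi^k)\|\le\delta_k.$$

### 5.1 The Machine and the Valley

**Lemma 5.1** (Polynomial simulation) *There are a counter machine with halting set $S$, a polynomial map $T:\mathbb R^d\to\mathbb R^d$ with rational coefficients, and rational points $\bar\xi$ computable from $m$ and $j$, with the following property. Suppose the machine has not halted on $m$ by time $k$. Every pseudo-orbit from $\bar\xi$ then satisfies $\|\xi^k\|=O(\ell_k)$, and*

- *$\|T(\xi^k)\|=O(\ell_k)$ if the machine does not halt at time $k+1$;*
- *$\|T(\xi^k)\|\asymp\ell_k^2$ if it halts at time $k+1$.*

*The machine and $T$ depend only on $S$.*

The proof is in Appendix A. For the valley, write $a=(t,s)$ and define

$$A(t,s)=s^4(ts^2-1)^2+\tfrac23s^6,\qquad \bar a=(j^2-1,\,1/j).$$

**Lemma 5.2** (Escape along the valley) *Let $a^k=(t_k,s_k)$ be a pseudo-orbit of $a\mapsto a-\nabla A(a)$ from $\bar a$. Then*

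$$t_k^5\asymp\ell_k,\qquad t_ks_k^2=1+O(t_k^{-1}),\qquad \tfrac12t_k^{-8}\le\|\nabla A(a^k)\|^2\le O(t_k^{-5}).$$

*On the segment from $a^k$ to $a^k-\nabla A(a^k)$, we have $A=O(t_k^{-3})$ and $\|\nabla^2A\|=O(t_k^{-1})$.*

*Proof* Put $b=s^{-2}-t$, so that $ts^2-1=-bs^2$. Differentiation gives

$$\partial_tA=-2bs^8,\qquad \partial_sA=4s^5(1-b)+8b^2s^7.\tag{5.1}$$

Suppose that $t$ is large, $s>0$ and $b\in[1/2,2]$. After an exact step,

$$b^+=b+8s^2(1-b)+O(s^4),\qquad (t^+)^5-t^5=10b+O(t^{-1}).$$

Hence $b^+\in[1/2+3s^2,\,2-3s^2]$. As long as $t_k^5\asymp\ell_k$, an error of size $\delta_k$ is smaller than any fixed negative power of $t_k$. It therefore leaves $b^+$ in $[1/2,2]$ and the increment of $t^5$ in $[4,21]$.

At $\bar a$ we have $b=1$ and $t^5\asymp\ell_0$. Induction and (5.1) prove the displayed estimates. Along each segment, $b$ stays bounded and $s^2\asymp1/t_k$. There $A=O(s^6)$, $\partial_{ss}A=O(s^2)$, $\partial_{st}A=O(s^5)$ and $\partial_{tt}A=2s^8$. □

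### 5.2 The Objective

Fix an integer $D\ge\max\{3,\deg T\}$ and let $\pi(r)=r^D(D+1-Dr)$. Note that $\pi(1)=1$ and $\pi'(1)=0$. For $x=(\lambda,x')\in\mathbb R\times\mathbb R^d$, put

$$U(a,x)=s^{24}\,\pi(t^{12}\lambda)\,\big(1,T(x'/\lambda)\big).\tag{5.2}$$

The factor $\lambda^D$ clears all denominators. Thus $U$ is a polynomial map, and each of its monomials has degree at least three in $x$.

We use three blocks $x_i=(\lambda_i,x_i')$, indexed modulo three. For $u=(a,x_0,x_1,x_2)$, define

$$\Psi=\sum_i\langle x_{i+1},U(a,x_i)\rangle,\qquad \Lambda=t^{24}\sum_i\lambda_i\lambda_{i+1},$$

$$P(u)=A(a)+\frac12\sum_i\|x_i\|^2-\Psi+(1+t^2)\Psi^2+s^2(\Lambda^8-2\Lambda^4).\tag{5.3}$$

**Lemma 5.3** (Negative sublevel sets) *For every $\varepsilon>0$, the set $\{P\le-\varepsilon\}$ is compact. The set of minimizers of $P$ is nonempty and compact.*

*Proof* Completing two squares gives

$$P(u)\ge s^4(ts^2-1)^2+\tfrac23s^6-s^2+\frac12\sum_i\|x_i\|^2-\frac1{4(1+t^2)}.$$

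So $s$ and the blocks are bounded on each sublevel set. Suppose $P(u)\le-\varepsilon$ and $1/(4(1+t^2))\le\varepsilon/2$. Then $s^2\ge\varepsilon/2$ and $|ts^2-1|\le1/|s|$, which bounds $t$. This proves the first assertion.

For the second, it suffices to find a negative value. Take $s^2=1/t$, $x_0=x_1=t^{-12}(1,0)$ and $x_2=0$. Then $\Lambda=1$ and $P=-1/t+O(t^{-3})$, which is negative for large $t$. □

If only one block $x_i$ is nonzero, then $\Psi=\Lambda=0$. At such a point,

$$P=A(a)+\tfrac12\|x_i\|^2,\qquad \big(\nabla_aP,\nabla_{x_i}P,\nabla_{x_{i+1}}P,\nabla_{x_{i+2}}P\big)=\big(\nabla A(a),\,x_i,\,-U(a,x_i),\,0\big).\tag{5.4}$$

A unit gradient step therefore erases this block and writes $U(a,x_i)$ into the next one.

Let $\bar u(m)$ have components $\bar a$, $x_0=(j^2-1)^{-12}(1,\bar\xi)$ and $x_1=x_2=0$. Consider the method of Remark 3.2 with $f=0$ and $g=\sigma_0P$.

**Lemma 5.4** (Before halting) *Suppose $\|u^0-\bar u(m)\|\le\delta_0^3$ and the machine has not halted by time $k$. Then no trial has been rejected in producing $u^k$. With $i=k\bmod3$,*

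$$x_i^k=\lambda^k(1,\xi^k),\qquad |t_k^{12}\lambda^k-1|\le t_k^{-1/2},\qquad \|x_{i+1}^k\|\le\delta_k^3,\qquad \|x_{i+2}^k\|\le\delta_k^2.\tag{5.5}$$

*Here $\xi^0,\dots,\xi^k$ and $a^0,\dots,a^k$ are pseudo-orbits as in Lemmas 5.1 and 5.2.*

*Proof* Write $O^*(\varepsilon)$ for a quantity bounded by $C\ell_k^C\varepsilon$ for some constant $C$. At $k=0$ we have $\xi^0-\bar\xi=O^*(\delta_0^3)$, and the claims follow.

Assume them at $k$, and suppose the machine does not halt at time $k+1$. We drop the index $k$. All coordinates of $u$, as well as $1/\lambda$, are polynomially bounded in $\ell$. Since $P$ is a polynomial, (5.4) holds up to errors $O^*(\delta^2)$.

The unit trial point $u^+$ thus satisfies

$$a^+=a-\nabla A(a)+O^*(\delta^2),\qquad x_{i+1}^+=U(a,x_i)+O^*(\delta^2).$$

By (5.2), $\xi^+=T(\xi)+O^*(\delta^2)$. Both pseudo-orbits therefore continue. Also,

$$(t^+)^{12}\lambda^+=(1+O(t^{-1}))\,\pi(t^{12}\lambda)=1+O(t^{-1}),$$

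which preserves the bound on $\lambda$.

For the other blocks we use the exact formula

$$x_l^+=\big(1-2(1+t^2)\Psi\big)\big(U(a,x_{l-1})+\nabla_xU(a,x_l)^Tx_{l+1}\big)-8s^2(\Lambda^7-\Lambda^3)\nabla_{x_l}\Lambda.$$

We have $\Lambda=O^*(\delta^2)$, and $U$ vanishes to third order at $x=0$. Hence

$$x_{i+2}^+=O^*(\delta^4),\qquad x_i^+=O^*(\delta^3).$$

Since $\delta_{k+1}\ge\delta_k/(3\ell_{k+1})$, these norms are at most $\delta_{k+1}^3$ and $\delta_{k+1}^2$, respectively, when $j_*$ is large. So $u^+$ satisfies (5.5) at $k+1$.

It remains to check acceptance. By Lemmas 5.1 and 5.2, both $\|x_i\|$ and $\|U(a,x_i)\|$ are $O(t^{-12}\ell)=O(t^{-7})$. It follows that

$$P(u)-P(u^+)=(1+O(t^{-1}))\|\nabla A(a)\|^2+O(t^{-14}),$$

$$\|\nabla P(u)\|^2=\|\nabla A(a)\|^2+O(t^{-14}).$$

As $\|\nabla A(a)\|^2\ge t^{-8}/2$, the ratio of these quantities is $1+O(t^{-1})$. It exceeds $(1+\nu/\sigma_0)/2$ for large $j_*$, so (3.3) holds. □

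**Lemma 5.5** (At halting) *In the setting of Lemma 5.4, if the machine halts at time $k+1$, then $P(u^{k+1})<0$.*

*Proof* Setting the two small blocks to zero changes the trial points and their values by $O^*(\delta_k^2)$. This is negligible in every estimate below.

Now $\|U(a,x_i)\|\asymp t^{-12}\ell^2\asymp t^{-2}$. The unit trial changes $P$ by

$$\tfrac12\|U(a,x_i)\|^2+O(t^{-5})>0,$$

so it is rejected.

The next trial has $\alpha=1/\mu\in(0,1)$. Its blocks are $(1-\alpha)x_i$, $\alpha U(a,x_i)$ and $0$. Scaling $x_i$ does not change the argument of $T$ in (5.2). At this trial point, therefore,

$$A=O(t^{-3}),\qquad \sum_l\|x_l\|^2=O(t^{-4}),\qquad \Psi=O(t^{-4}),\qquad \Lambda=\alpha(1-\alpha)+O(t^{-1/2}).$$

For large $j_*$, its value is at most $-\alpha^4(1-\alpha)^4/t$. On the other hand, $P(u^k)=O(t^{-3})$ and $\|\nabla P(u^k)\|^2=O(t^{-4})$. The trial passes (3.3), and its value is negative. □

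### 5.3 The Undecidability Theorem

**Theorem 5.1** (Polynomial undecidability) *For every r.e. set $S$, there is a polynomial $P$ with rational coefficients and a nonempty compact set of minimizers, with the following property. For every choice of parameters (3.1), there are computable sequences of rational points $\bar u(m)$ and rational radii $r(m)>0$ such that every run with $f=0$, $g=\sigma_0P$ and $\|u^0-\bar u(m)\|\le r(m)$ satisfies:*

(i) *if $m\in S$, the run converges to a critical point of $P$;*

(ii) *if $m\notin S$, then $\|u^k\|\to\infty$, although $\nabla P(u^k)\to0$ and $\sigma_k=\sigma_0$ for all $k$.*

*In particular, there is a fixed polynomial for which boundedness from a rational starting point is undecidable.*

*Proof* Take (5.3) and $r(m)=\delta_0^3$. If $m\in S$, Lemma 5.5 places the run in a negative sublevel set. That set is compact by Lemma 5.3, and the run cannot leave it. Convergence follows from Sect. 4.1.

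If $m\notin S$, Lemma 5.4 applies at every iteration. Lemma 5.2 and (5.4) then give (ii). For the last assertion, choose $S$ undecidable. □

In both cases the proximal parameters are bounded and the descent test holds. Thus all hypotheses of the convergence theorem [9, Theorem 6.1] other than boundedness are satisfied.

**Corollary 5.1** (No computable a priori bound) *For undecidable $S$, no total computable function of $m$ bounds $\sup_k\|u^k\|$ on all the bounded runs starting at the points $\bar u(m)$.*

*Proof* Before halting, $t_k^5\asymp\ell_k\ge k$. Such a function would give a computable bound on the halting time, and hence decide $S$. □

## 6 Implications for Semialgebraic Data

### 6.1 An Exact Classification

With semialgebraic data, a machine can also run forever along a convergent sequence. This allows us to match Corollary 4.1.

**Theorem 6.1** (Classification) *Fix parameters as in (3.1). For $S\subseteq\mathbb N$, the following are equivalent.*

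(i) *$S$ is a finite Boolean combination of r.e. sets.*

(ii) *There are an instance, a computable implementation and a computable sequence of rational starting points such that the $m$-th run is bounded exactly when $m\in S$.*

*For any $\varepsilon>0$, the instance in (ii) can be chosen as in Remark 3.2, with $f=0$, $g$ bounded below and $\nabla g$ globally $(1+\varepsilon)\sigma_0$-Lipschitz, so that none of these runs rejects a trial.*

*Proof* Corollary 4.1 shows that (ii) implies (i). For the converse, let $S$ be a Boolean combination of r.e. sets $S_1,\dots,S_J$. All cutoffs below are piecewise polynomial and $C^2$, with rational data.

*Step 1: one machine.* Take a counter machine for $S_i$ and number its states. Encode a configuration by

$$\xi=(q,2^{-n_1},\dots,2^{-n_r}).$$

The possible states and zero patterns determine finitely many disjoint compact boxes. On each box, the transition $\xi\mapsto\xi^+$ is affine. Using cutoffs, we obtain a compactly supported $C^2$ semialgebraic map $Y$ into $\mathbb R^{r+2}\times\mathbb R$ such that

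$$Y(\xi)=\begin{cases}((1,\xi^+),0)&\text{at nonhalting configurations},\\(0,1)&\text{at halting configurations}.\end{cases}$$

Let $\chi$ be a cutoff equal to one near zero and to zero on $[1,\infty)$. For $x=(\lambda,x')$, $\bar x\in\mathbb R^{r+2}$ and $w\in\mathbb R$, set

$$\Xi(x,\bar x,w)=\chi\Big(\frac{\|\bar x\|^2+w^2}{\lambda^2}\Big)\,\lambda\,\big\langle(\bar x,w),Y(x'/\lambda)\big\rangle\quad(\lambda>0),$$

and $\Xi=0$ for $\lambda\le0$. This function is positively homogeneous of degree two. It is supported in a cone where $\|(x,\bar x,w)\|\le C\lambda$. Hence it is $C^2$ away from the origin, has a globally Lipschitz gradient, and is $O(\|x\|^2)$.

For small rational $\gamma\in(0,1/2]$, the function

$$Q_i(x,\bar x,w)=\tfrac12\|x\|^2+\tfrac12\|\bar x\|^2-\gamma\,\Xi(x,\bar x,w)-\gamma\,\Xi(\bar x,x,w)$$

is nonnegative, and its gradient is $(1+O(\gamma))$-Lipschitz. A unit gradient step from $(\lambda(1,\xi),0,0)$ gives

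$$x^+=0,\qquad (\bar x^+,w^+)=\gamma\lambda Y(\xi).$$

The same holds with the two blocks exchanged.

Start with $\lambda=1$ and the configuration for input $m$. The machine is then simulated at scale $\gamma^k$, with $w=0$. If it halts, the next step sets both blocks to zero and makes $w\in(0,1)$. At every point $(0,0,w)$, both $Q_i$ and its gradient vanish.

*Step 2: combining the answers.* Let $\Pi$ be the multilinear polynomial that equals zero at the vertices of $[0,1]^J$ representing membership in $S$, and one at the other vertices. On the cube, $0\le\Pi\le1$ and $|\partial_i\Pi|\le1$.

Let $V'(w)=-w(1-w)$ on $[0,1]$ and $V'=0$ elsewhere, with $V(0)=0$. Let $\vartheta$ be a nondecreasing cutoff, zero below $1/3$ and one above $2/3$. Choose a rational $\beta>0$ with $\beta\max\vartheta'\le1/9$, and put

$$\Gamma(b,t,w)=\frac{b^2}2+\sum_iV(w_i)+\beta\,\frac{\Pi(\vartheta(w_1),\dots,\vartheta(w_J))}{1+t^2}.$$

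This function is bounded below and has a globally Lipschitz gradient. For $w_i\in[0,1]$,

$$\tfrac12w_i(1-w_i)\le-\partial_{w_i}\Gamma\le\tfrac32w_i(1-w_i).\tag{6.1}$$

For small rational $\kappa\in(0,1/2]$, take

$$P=\kappa\Gamma+\sum_iQ_i(x_i,\bar x_i,w_i),\qquad g=\sigma_0P.$$

Start with $t=1$, $b=b_0$, and each machine initialized as in Step 1. Consider unit gradient steps on $P$.

By (6.1), $\Gamma$ does not disturb a machine while its $w_i$ is zero. Thus $w_i$ stays zero if $m\notin S_i$. Otherwise it becomes positive and then increases to one. The factor $\Pi$ is therefore eventually zero if $m\in S$, and eventually one if $m\notin S$. Since

$$t^+=t+\frac{2\kappa\beta\,\Pi\,t}{(1+t^2)^2},$$

the variable $t$ is bounded exactly when $m\in S$. All other variables are bounded.

*Step 3: acceptance.* Let $\Delta_k$ be the full step. The first-order Taylor remainder of $Q_i$ is $O(\gamma^{2k})$ until its blocks vanish, and zero afterwards. The remainder of $P$ is consequently at most

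$$C\kappa\|\Delta_k\|^2+C\gamma^{2k}.$$

The variable $b$ gives $\|\Delta_k\|\ge\kappa(1-\kappa)^kb_0\ge\kappa\gamma^kb_0$. Choose $\kappa$ and $\gamma$ small, and then $b_0$ large. The remainder is then at most $\frac12(1-\nu/\sigma_0)\|\Delta_k\|^2$, so every unit step passes (3.2). Finally, $\nabla P$ is $(1+O(\gamma+\kappa))$-Lipschitz. □

### 6.2 Conditions on the Data

Coercivity guarantees boundedness for all starting points at once. One might hope to characterize this uniform property even though individual runs are undecidable. The next result excludes that as well.

**Theorem 6.2** (No complete system of sufficient conditions) *Fix parameters as in (3.1). From an integer polynomial $D$, one can compute an instance as in Remark 3.2, with $f$ an indicator function and $f+g$ bounded below, such that every run starting in $\operatorname{dom}f$ is bounded if and only if $D$ has no zero in $\mathbb N^r$. Consequently, the instances with this uniform boundedness property do not form an r.e. set.*

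*Proof* We use the following observation. Let $0<\beta\le1/3$. If the sequence $\phi+k\beta$, $k\ge0$, avoids $(0,\beta)$ modulo one, then $1/\beta$ is an integer. Indeed, for every large integer $n$, exactly one term lies in $[n,n+\beta)$, and this term must equal $n$. Conversely, if $1/\beta$ is an integer, the sequence $k\beta$ avoids that interval.

*Step 1: the instance.* Fix a $C^2$ diffeomorphism $\Theta$ from $\mathbb R/\mathbb Z$ onto the unit circle that is semialgebraic over $\mathbb Q$ on $[0,1]$. One is obtained by normalizing a periodic rational cubic spline sufficiently close in $C^1$ to the usual parametrization.

Let $\Omega$ consist of the points $\xi=(\Theta(\phi_i),\beta_i)_{i=1}^r$ with $\phi_i\in[-1/2,1/2]$ and $\beta_i\in[0,1/3]$. Define the polynomial

$$\widehat D(\beta)=(\beta_1\cdots\beta_r)^{\deg D}D(\beta_1^{-1}-3,\dots,\beta_r^{-1}-3),$$

and put

$$T(\xi)=(\Theta(\phi_i+\beta_i),\beta_i)_{i=1}^r,\qquad H(\xi)=\widehat D(\beta)^2+\sum_i\max\{0,\phi_i(\beta_i-\phi_i)\}^3.$$

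Extend these formulas radially in each circle variable and multiply by cutoffs. This gives compactly supported $C^2$ semialgebraic maps that vanish near the origin, with $H\ge0$. By the observation, an orbit of $T$ in $\Omega$ with all $\beta_i>0$ and $H\equiv0$ exists exactly when $D$ has a zero in $\mathbb N^r$.

For a large integer $t_*$, define the closed set

$$K=\{(t,t^{-4}\xi,0),\ (t,0,t^{-4}\xi):\ t\ge t_*,\ \xi\in\Omega,\ \beta_i\ge1/t\text{ for all }i\}.$$

Let $f$ be the indicator of $K\times[0,1]$. Write $\hat t=t+2t^{-3}$, and let $g=\sigma_0P$, where for $t\ge1$,

$$\begin{aligned}P(t,x,\bar x,w)={}&t^{-2}+\tfrac12\|x\|^2+\tfrac12\|\bar x\|^2-\hat t^{-4}\big(\langle\bar x,T(t^4x)\rangle+\langle x,T(t^4\bar x)\rangle\big)\\&-wt^{-8}\big(H(t^4x)+H(t^4\bar x)\big)-w^2/t.\end{aligned}$$

A cutoff in $t$ extends $P$ to a $C^2$ function on the whole space. On $\operatorname{dom}f$,

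$$P=t^{-2}-w^2/t+O(t^{-8}),\qquad \nabla_{(t,x,\bar x)}P=O(t^{-2}).\tag{6.2}$$

In particular, $f+g$ is bounded below. Projection onto $K\times[0,1]$ splits. With $\alpha_k=\sigma_0/\sigma_{k+1}$, every run starting in this set satisfies

$$w_{k+1}=\min\big\{1,\ w_k+\alpha_k\big(t_k^{-8}H(\xi^k)+2w_k/t_k\big)\big\}.\tag{6.3}$$

A projected step from a point of $K$ is at most twice as long as the unprojected step. Hence

$$|t_{k+1}-t_k|=O(\alpha_kt_k^{-2}).\tag{6.4}$$

*Step 2: a run with some $w_j>0$ is bounded.* If $w_k$ never reaches one, then (6.3) gives $\sum_{k\ge j}\alpha_k/t_k\le1/(2w_j)$. By (6.4), $t_k$ is bounded.

If $w_k$ reaches one, then (6.2) gives a negative value of $P$, provided $t_*$ is large. Since $P\to0$ on $\operatorname{dom}f$ as $t\to\infty$, monotonicity again bounds $t_k$. The other variables are bounded on $\operatorname{dom}f$.

*Step 3: runs with $w\equiv0$.* Suppose $w=0$ and $H(\xi)=0$. The unit gradient step maps

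$$(t,t^{-4}\xi,0,0)\quad\text{to}\quad(\hat t,0,\hat t^{-4}T(\xi),0)\in\operatorname{dom}f,$$

and likewise with the blocks exchanged. Both the decrease of $P$ and $\|\nabla P\|^2$ equal $4t^{-6}+O(t^{-8})$. So the step passes (3.3) when $t_*$ is large. The two requirements on $t_*$ are first-order conditions, so a suitable value can be computed.

If $D(n_1,\dots,n_r)=0$, start with $\beta_i=1/(n_i+3)$, $\phi_i=0$, $w=0$ and $t$ sufficiently large. The preceding step repeats forever, and $t_k\to\infty$.

Conversely, an unbounded run has $w_k=0$ for all $k$, by Step 2. Then (6.3) forces $H(\xi^k)=0$ for all $k$. Inductively, all steps are unit steps and $\xi^{k+1}=T(\xi^k)$. Since every $\beta_i$ is positive, $D$ has a zero in $\mathbb N^r$.

The last assertion follows from Proposition 2.2(ii). □

Every sound, recursively axiomatized theory therefore misses some instance: all its runs from feasible starts converge, but the theory does not prove it.

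## 7 Concluding Remarks

In the setting of (3.1), the boundedness hypothesis of [9] cannot be replaced by an equivalent decidable condition, even for polynomials with a compact solution set. Semialgebraicity nevertheless limits the difficulty: boundedness can be learned from a run with finitely many revisions, and Theorem 6.1 describes exactly which problems it can encode.

The negative results concern worst-case instances in exact arithmetic. The objective is scaled to match $\sigma_0$, and the balls in Theorem 5.1 are very small. We have not tried to minimize degree or dimension. We leave open whether undecidability persists for polynomial gradient flows, or for constant steps at most $1/L$ when the gradient is globally $L$-Lipschitz. It also remains open whether Theorem 6.2 holds for unconstrained polynomials.

## Appendix A: Proof of Lemma 5.1

We store a counter value $n$ as approximately $\beta^{-n}$, with a large base $\beta$. This makes an approximate zero test polynomial. The base is renewed whenever the counter vanishes, so that precision improves with time.

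**Preparing the machine.** Take a machine with halting set $S$ and add an auxiliary counter. After each original step, move the content of each original counter into the auxiliary counter and back. Call an original step together with these transfers a *round*.

Counters at time $k$ are at most $m+k$. A round starting then lasts $O(\ell_k)$ steps, and every counter vanishes during every complete round. For a given counter, let $k'$ be the last time before $k$ at which it was zero, with $k'=0$ if there is none. It follows that

$$\ell_{k'}\asymp\ell_k.\tag{A.1}$$

We may also assume $\ell_0\ge m+11$.

**The map.** The coordinates of $\xi$ are $\tau$, $e$, $\zeta$, one number $b_q$ for each state, and three numbers $X,Y,Z$ for each counter. Put

$$\psi(x)=\frac{\int_0^xr^9(1-r)^9\,dr}{\int_0^1r^9(1-r)^9\,dr}.$$

Thus $\psi(x)=O(|x|^{10})$ near zero and $1-\psi(x)=O(|1-x|^{10})$ near one.

For each counter, compute the approximate zero indicator $o=\psi(X)$. The next-state indicators, and each counter's increment and decrement indicators, are Boolean functions of the current state indicators and zero indicators. Evaluate their multilinear interpolants at the numbers $b_q$ and $o$, and apply $\psi$ to the results. Denote the outcomes by $b_q^+$, $I$ and $J$, respectively. Complete the definition of $T$ by

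$$\tau^+=\tau+1,\qquad e^+=e\sum_{i=0}^6(1-\tau^+e)^i,\qquad \zeta^+=\tau^2b^+_{\rm halt},$$

$$Y^+=oe+(1-o)Y,\qquad Z^+=o\tau+(1-o)Z,$$

$$X^+=\big(o+(1-o)X\big)\big(1+I(Y^+-1)+J(Z^+-1)\big).\tag{A.2}$$

The point $\bar\xi$ has exact state indicators, $\zeta=0$, $\tau=Z=\ell_0$, $e=Y=1/\ell_0$, and $X=\ell_0^{-n}$ for a counter with initial value $n$.

**The invariant.** Along a pseudo-orbit, $|\tau_k-\ell_k|\le1$. We prove the following at every time $k$ before halting. Each $b_q$ is within $1/\ell_k$ of its true indicator, and $|\tau_ke_k-1|\le\ell_k^{-6}$. For a counter with value $n$, write $\beta=\tau_{k'}$ and $p=k-k'+1$. Then $X,Y,Z>0$ and

$$|\log(\beta Y)|\le p\beta^{-5},\qquad |\log(Z/\beta)|\le p\beta^{-5},\qquad |\log(\beta^nX)|\le p^2\beta^{-5}.\tag{A.3}$$

These statements hold initially. Assume them at time $k$, and write $\ell=\ell_k$. By (A.1), $\beta\asymp\ell$ and $p=O(\ell)$. There are two cases for each counter.

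- If $n=0$, then $X=1+O(\ell^{-3})$ and $o=1+O(\ell^{-10})$. Hence
$$\tau Y^+=1+O(\ell^{-6}),\qquad Z^+/\tau=1+O(\ell^{-10}).$$
The first factor in (A.2) is $1+O(\ell^{-10})$.

- If $n\ge1$, then $X=O(1/\ell)$ and $o=O(X^{10})$. Hence $Y^+/Y$ and $Z^+/Z$ are $1+O(\ell^{-10})$. The first factor in (A.2) is $X(1+O(\ell^{-9}))$.

All inputs to the Boolean interpolants have errors $O(1/\ell)$. So $b_q^+$, $I$ and $J$ have errors $O(\ell^{-10})$. The second factor in (A.2) therefore equals $Y^+$, $Z^+$ or $1$, according to the instruction, with relative error $O(\ell^{-8})$. Also,

$$1-\tau^+e^+=(1-\tau^+e)^7=O(\ell^{-7}).$$

Every new counter value is at most $m+k+1\le\ell-10$, and every base is at most $\ell+1$. The additive pseudo-orbit error $\ell^{-\ell}$ thus causes relative errors $O(\ell^{-10})$ in $\tau,e,X,Y,Z$. For large $\ell_0$, the bounds on the state indicators and on $\tau e$ are preserved.

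If $n=0$, the new base is $\tau_k$ and all three logarithmic errors are $O(\ell^{-6})$, so (A.3) holds. If $n\ge1$, the base is unchanged. The first two errors are at most

$$p\beta^{-5}+O(\ell^{-10})\le(p+1)\beta^{-5},$$

and the third is at most

$$(p^2+p)\beta^{-5}+O(\ell^{-8})\le(p+1)^2\beta^{-5}.$$

This completes the induction.

These estimates show that all coordinates of $T(\xi^k)$ other than $\zeta^+$ are $O(\ell_k)$. If the next state is not halting, then $\zeta^+=O(\ell_k^{-8})$. If it is halting, then $\zeta^+\asymp\ell_k^2$. The assertions of the lemma follow. □
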